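# ITERATED YOSIDA APPROXIMATES OF SADDLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We iterate the lower and upper Yosida approximates of a bounded saddle function on a product of proper geodesic spaces, with penalties $d^p$ in the minimizing variable and $d^q$ in the maximizing one ($p,q>1$). If $p\ne q$ and the function is lower semicontinuous in the first variable and upper semicontinuous in the second, the two iterations have the same, Hölder continuous, limit. This limit is stable along uniformly bounded sequences whose subsequences admit only one epi/hypo-limit. No convexity is assumed. On compact spaces we deduce a stable value between the maximin and the minimax, and on Euclidean spaces the well-posedness, for such data, of a Hamilton–Jacobi equation that is neither convex nor coercive. When $p=q$ stability can fail. For uniformly continuous approximating functions it still holds almost everywhere, for all but countably many ratios of the two parameters.

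**1. Introduction.** Attouch and Wets [**2**] attach two Yosida approximates to a saddle function $F(x,y)$. Each combines an inf-convolution in $x$ with a sup-convolution in $y$, and they differ in the order of the operations. The epi/hypo-limits of a sequence can be recovered from them. But, as is pointed out in [**2**, §5], the univariate equivalence between epi-convergence and pointwise convergence of the approximates is lost. Even when the epi/hypo-limit is unique, the approximates need not converge to those of the limit, and the same is true of the minimax and the maximin (Example 2.7).

We ask whether iteration removes these defects. Apply the lower approximation $N$ times with parameter $t/N$, and do the same with the upper one. Do the two results have a common limit $S_tF$, and is $S_tF$ continuous under epi/hypo-convergence? The answer depends on the exponents $p,q>1$ of the two penalties. The usual choice $p=q=2$ turns out to be a degenerate one.

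Throughout, the functions are bounded, the sequences are uniformly bounded, and the spaces are proper and geodesic. In §2 we recall the definitions, and call a sequence *unambiguously* convergent to $F$ if no subsequence has any other epi/hypo-limit. In §3 we construct $S_t$ on uniformly continuous functions. In §4 we show that for $p\neq q$ its trajectories satisfy a universal Hölder estimate and are determined by their pointwise initial values.

The main results, for $p\ne q$, are in §5. The two iterations have a common limit for every $F$ that is lower semicontinuous in $x$ and upper semicontinuous in $y$. For such functions,
$$F_\nu\to F\text{ unambiguously}\ \Longrightarrow\ S_tF_\nu\to S_tF\text{ for all }t>0\ \Longrightarrow\ F_\nu\text{ epi/hypo-converges to }F.$$
Neither implication can be reversed in general, although for functions of $x$ alone they reduce to the classical equivalence. On compact spaces, letting $t\to\infty$ gives a value that is stable under unambiguous convergence even when there are no saddle points. In §6 we apply these results to a Hamilton–Jacobi equation. In §7 we show that the first implication fails for every $p=q$, and prove an almost everywhere substitute.

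For convex-concave functions, the convergence of Yosida approximates was studied by Attouch, Azé and Wets [**1**]. Without convexity, the closest work is that of Bardi and Faggian [**3**], who bound the viscosity solution for a convex plus concave Hamiltonian by a sup-inf and an inf-sup formula. For Lipschitz data in Euclidean space, the convergence of product formulas is known; see Souganidis [**13**] and, for iterated minimax, Wei [**14**]. The refinement argument in §3 is the one used for differential games by Friedman [**10**]. Our contribution begins with §4.

Barron and Jensen [**6**] treat lower semicontinuous data for convex Hamiltonians. Nonconvex problems with discontinuous data are treated in [**11**, **12**] through generalized notions of solution, and in [**8**] in one dimension. Here the data are semicontinuous in opposite senses in the two variables, and the solutions are ordinary continuous ones. The Hölder estimates of Cardaliaguet and Silvestre [**9**] require coercivity. The one-sided bounds on $u_t$ of Barles and Chasseigne [**5**] yield spatial regularity for coercive or hypoelliptic Hamiltonians. We borrow from Bénilan and Crandall [**7**] the use of homogeneity, and from [**9**] the idea of playing two Lax–Oleinik bounds against each other. The new point is that unequal homogeneities supply the bound that coercivity would otherwise give.

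**2. Epi/hypo-convergence. Unambiguous limits.** Let $X$ and $Y$ be *proper geodesic* metric spaces: closed balls are compact, and any two points are joined by a segment. Both metrics are denoted by $d$. We write $z=(x,y)$ and $\zeta=(\xi,\eta)$ for points of $Z=X\times Y$. A *saddle function* is a bounded function $F:Z\to\mathbb R$, and $\|F\|=\sup|F|$. **All sequences of saddle functions are assumed to be uniformly bounded.** The uniformly continuous saddle functions form the space $BUC$. We say that $F$ is *l.s.c./u.s.c.* if it is lower semicontinuous in $x$ for each $y$ and upper semicontinuous in $y$ for each $x$.

With $U$ and $V$ ranging over the neighborhoods of $x$ and $y$, put
$$l_eF_\nu(z)=\sup_U\inf_V\limsup_{\nu\to\infty}\ \sup_{\eta\in V}\inf_{\xi\in U}F_\nu(\xi,\eta),\tag{2.1}$$
$$l_hF_\nu(z)=\inf_V\sup_U\liminf_{\nu\to\infty}\ \inf_{\xi\in U}\sup_{\eta\in V}F_\nu(\xi,\eta).\tag{2.2}$$
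A function $F$ is an *epi/hypo-limit* of the sequence if $l_eF_\nu\le F\le l_hF_\nu$. The function $l_eF_\nu$ is lower semicontinuous in $x$, and $l_hF_\nu$ is upper semicontinuous in $y$ [**2**, Corollary 4.22]. Passing to a subsequence can only lower $l_e$ and raise $l_h$.

Fix countable open bases of $X$ and $Y$. Call a sequence *regular* if $\sup_V\inf_UF_\nu$ and $\inf_U\sup_VF_\nu$ converge for all basic $U,V$. By diagonalization, every sequence has a regular subsequence. Basic neighborhoods suffice in (2.1) and (2.2), so $l_e\le l_h$ for a regular sequence.

We say that $F_\nu$ *converges unambiguously* to $F$ if no subsequence has an epi/hypo-limit other than $F$. Equivalently, $l_e=F=l_h$ along every regular subsequence. The limit is then l.s.c./u.s.c. Locally uniform convergence to a continuous function is unambiguous, and so is the convergence defined in [**2**, (4.31)]. For functions of $x$ alone, unambiguous convergence is epi-convergence.

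2.3 LEMMA. *If $F$ is an epi/hypo-limit of every regular subsequence of $\{F_\nu\}$, it is an epi/hypo-limit of $\{F_\nu\}$.*

PROOF. Let $m>l_hF_\nu(z)$, and let $\{U_j\}$ be a decreasing base of neighborhoods of $x$. There are a neighborhood $V$ of $y$ and indices $\nu_1<\nu_2<\cdots$ with $\inf_{U_j}\sup_VF_{\nu_j}<m$. Along any subsequence of $\{F_{\nu_j}\}$ we have $l_h(z)\le m$. Choosing a regular one gives $F(z)\le m$. The inequality $l_eF_\nu\le F$ is symmetric. □

Fix $p,q>1$. For $\lambda,\mu>0$ set
$$c_\lambda(x,\xi)=\frac{d(x,\xi)^p}{p\lambda^{p-1}},\qquad k_\mu(y,\eta)=\frac{d(y,\eta)^q}{q\mu^{q-1}},$$
$$Q_\lambda F(z)=\inf_\xi\,[F(\xi,y)+c_\lambda(x,\xi)],\qquad P_\mu F(z)=\sup_\eta\,[F(x,\eta)-k_\mu(y,\eta)].\tag{2.4}$$
The *lower* and *upper Yosida approximates* are $P_\mu Q_\lambda F$ and $Q_\lambda P_\mu F$. For $p=q=2$ they are the functions $F^\downarrow$ and $F^\uparrow$ of [**2**]. Only points whose penalty is at most $2\|F\|$ matter in (2.4). We refer to this fact as *localization*.

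2.5 LEMMA. *Suppose $\{F_\nu\}$ is regular, $\bar z\in Z$, $m_-<l_eF_\nu(\bar z)$ and $m_+>l_hF_\nu(\bar z)$. There is $\rho>0$ such that, whenever $\lambda$, $\mu$, $d(x,\bar x)$ and $d(y,\bar y)$ are less than $\rho$ and $z_\nu\to z$,*
$$\limsup_\nu Q_\lambda P_\mu F_\nu(z_\nu)\le m_++c_\lambda(x,\bar x),\qquad \liminf_\nu P_\mu Q_\lambda F_\nu(z_\nu)\ge m_--k_\mu(y,\bar y).$$

PROOF. There is a basic $V\ni\bar y$ such that $\lim_\nu\inf_U\sup_VF_\nu<m_+$ for every basic $U\ni\bar x$. Hence there are $\xi_\nu\to\bar x$ with $F_\nu(\xi_\nu,\cdot)<m_+$ on $V$ for large $\nu$. If $\rho$ is small, localization gives $P_\mu F_\nu(\xi_\nu,y_\nu)\le m_+$ for large $\nu$. Thus $Q_\lambda P_\mu F_\nu(z_\nu)\le m_++c_\lambda(x_\nu,\xi_\nu)$. The second inequality is symmetric. □

2.6 LEMMA. *Suppose $F$ is l.s.c./u.s.c., $\varepsilon_\nu\to0$, and $Q_{\varepsilon_\nu}F\le G_\nu\le P_{\varepsilon_\nu}F$. Then $G_\nu\to F$ both pointwise and unambiguously.*

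PROOF. If $m>F(z)$, then $F(x,\cdot)<m$ near $y$. By localization, $G_\nu(x,\cdot)\le m$ on a fixed neighborhood of $y$ for large $\nu$. Hence $\limsup G_\nu\le F$, and $l_h\le F$ along every subsequence. Symmetrically, $\liminf G_\nu\ge F$, and $l_e\ge F$ along every subsequence. □

2.7 EXAMPLE. Let $X=Y=[0,1]$ and $F_\nu(x,y)=\cos2\pi(\nu x+y)$. Given $z$, choose $\xi_\nu\to x$ with $F_\nu(\xi_\nu,y)=-1$. Since $F_\nu\ge-1$ and $F_\nu(\xi_\nu,\eta)\le-1+2\pi|\eta-y|$, the sequence converges unambiguously to the constant $-1$. Yet $\inf_x\sup_yF_\nu=1$ and $Q_1P_1F_\nu\ge1-1/q$ for every $\nu$. Changing signs and exchanging the variables gives the same failure for the maximin and the lower approximates.

**3. Iterated approximates. The uniformly continuous case.** The operators (2.4) preserve order and commute with the addition of constants. They satisfy $Q_\lambda F\le F\le P_\mu F$ and
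$$Q_\lambda Q_{\lambda'}=Q_{\lambda+\lambda'},\qquad P_\mu P_{\mu'}=P_{\mu+\mu'},\qquad P_\mu Q_\lambda\le Q_\lambda P_\mu.\tag{3.1}$$
Indeed, convexity gives $c_{\lambda+\lambda'}(x,\xi)\le c_\lambda(x,x')+c_{\lambda'}(x',\xi)$, with equality at a suitable point $x'$ of a segment from $x$ to $\xi$. The last relation in (3.1) is $\sup\inf\le\inf\sup$. Consequently, if $T$ is a finite product of these operators whose $Q$-parameters add up to $\lambda$ and whose $P$-parameters add up to $\mu$, then
$$P_\mu Q_\lambda\le T\le Q_\lambda P_\mu.\tag{3.2}$$
By localization, $Q_\lambda F$ is Lipschitz in $x$, uniformly in $y$. It also inherits any modulus of continuity that $F$ has in $y$. The symmetric statements hold for $P_\mu$. So both operators preserve $BUC$, and the Yosida approximates of any saddle function belong to $BUC$.

The *iterated approximates* are
$$A_N=(P_{\mu/N}Q_{\lambda/N})^N,\qquad B_N=(Q_{\lambda/N}P_{\mu/N})^N.$$

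3.3 PROPOSITION. *For $F\in BUC$, the sequences $A_NF$ and $B_NF$ converge uniformly to the same function $W^{\lambda,\mu}F\in BUC$, and*
$$A_NF\le W^{\lambda,\mu}F\le B_NF\le A_NF+\|F-Q_{\lambda/N}F\|.\tag{3.4}$$

PROOF. By (3.2), $A_N\le A_{NK}\le B_{NK}\le B_K$ for all $N,K$. Dropping the subscripts of $Q$ and $P$,
$$B_NF=Q(PQ)^{N-1}PF\le(PQ)^{N-1}PF\le(PQ)^{N-1}PQF+\|F-QF\|.$$
The last term tends to $0$ by localization and uniform continuity. □

The operator $W^{\lambda,\mu}$ preserves order, fixes constants and commutes with their addition. In particular it is nonexpansive. To state its other properties, put $\alpha=1/(p-1)$, $\beta=1/(q-1)$, and
$$\ell_t(z,\zeta)=\frac{d(x,\xi)^p}{t^{p-1}}+\frac{d(y,\eta)^q}{t^{q-1}}.\tag{3.5}$$

3.6 PROPOSITION. *Let $F,G\in BUC$, and let all parameters be positive.*

(a) $W^{\lambda+\delta,\mu}F\le Q_\delta W^{\lambda,\mu}F$ *and* $W^{\lambda,\mu+\delta}F\ge P_\delta W^{\lambda,\mu}F$.

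(b) $W^{s\lambda,s\mu}W^{t\lambda,t\mu}F=W^{(s+t)\lambda,(s+t)\mu}F$.

(c) $\sigma W^{\lambda,\mu}F=W^{\lambda\sigma^{-\alpha},\mu\sigma^{-\beta}}(\sigma F)$, *and hence*
$$\|W^{\lambda\sigma^{-\alpha},\mu\sigma^{-\beta}}F-W^{\lambda,\mu}F\|\le2|\sigma-1|\,\|F\|.$$

(d) *If $\lambda>\lambda'$ and $\mu<\mu'$, there is $\varepsilon>0$, independent of $t,F,G$, such that*
$$W^{t\lambda,t\mu}F(z)-W^{t\lambda',t\mu'}G(z)\le\sup_\zeta\,[(F-G)(\zeta)-\varepsilon\ell_t(z,\zeta)].$$

PROOF. In $(Q_{\delta/N}Q_{\lambda/N}P_{\mu/N})^N$, moving all the factors $Q_{\delta/N}$ to the left increases the product, and moving them to the right decreases it. This and the symmetric observation give (a), together with
$$W^{\lambda,\mu}Q_\delta F\le W^{\lambda+\delta,\mu}F\le W^{\lambda,\mu}F\le W^{\lambda,\mu+\delta}F\le W^{\lambda,\mu}P_\delta F.$$
Thus $W^{\lambda,\mu}F$ is norm continuous in $(\lambda,\mu)$. When $s/t$ is rational, (b) follows by using a common step in the three products. The general case follows by continuity. The identity in (c) holds for each factor, and the estimate follows from nonexpansiveness.

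For (d), take
$$\varepsilon=\min\{((\lambda')^{1-p}-\lambda^{1-p})/p,\ (\mu^{1-q}-(\mu')^{1-q})/q\}.$$
A difference of two inf-sups is at most the supremum of the difference. Hence
$$Q_{h\lambda}P_{h\mu}F(z)-Q_{h\lambda'}P_{h\mu'}G(z)\le\sup_\zeta\,[(F-G)(\zeta)-\varepsilon\ell_h(z,\zeta)].$$
Iterate this $N$ times with $h=t/N$, using $\ell_{s+s'}(z,z'')\le\ell_s(z,z')+\ell_{s'}(z',z'')$, and let $N\to\infty$. □

We write $S_t=W^{t,t}$. Other ratios $\lambda/\mu$ reduce to this one on multiplying the metrics by constants. A *flow* is a bounded function $u$ on $(0,\infty)\times Z$ such that $u(t)=u(t,\cdot)\in BUC$ and $u(t+s)=S_su(t)$ for all $s,t>0$.

**4. Unequal exponents. Regularity and comparison.** In this section $p\ne q$. Changing signs and exchanging the variables interchanges $A_N$ and $B_N$. In the proofs we may therefore assume $p<q$, so that
$$\beta<\kappa<\alpha,\qquad\text{where }\kappa=(\alpha+\beta)/2.$$
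By Proposition 3.6(c), advancing time is then, up to a controlled error, the same as decreasing $\lambda$ and increasing $\mu$. Both theorems below rest on this observation.

4.1 THEOREM. *Suppose $p\neq q$. There are $\gamma=\gamma(p,q)>0$ and $C=C(p,q,M)$ such that every flow with $|u|\le M$ satisfies*
$$|u(t,z)-u(t',z')|\le C\Big[\frac{t'-t}{t}+\ell_t(z,z')\Big]^\gamma\qquad(0<t\le t').\tag{4.2}$$

PROOF. Multiplying the metrics of $X$ and $Y$ by $T^{1/p-1}$ and $T^{1/q-1}$ makes $t\mapsto u(Tt)$ a flow, and the new $\ell_1$ is the old $\ell_T$. So it suffices to prove (4.2) for $t=1$, with constants independent of the spaces.

*Step* 1. We claim that for $1/2\le t<t'\le2$,
$$u(t,z)\le u(t',z')+L\,\ell_{t'-t}(z,z')+C_0(t'-t),\tag{4.3}$$
with $L=L(p,q)$ and $C_0=C_0(p,q,M)$. Put $F=u(1/4)$, $\tau=t-1/4$, $\tau'=t'-1/4$ and $\sigma=(\tau'/\tau)^{1/\kappa}$. Then $\tau'\sigma^{-\alpha}=\tau-\delta_1$ and $\tau'\sigma^{-\beta}=\tau+\delta_2$, where
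$$\delta_1=\tau(1-\sigma^{\kappa-\alpha}),\qquad\delta_2=\tau(\sigma^{\kappa-\beta}-1).$$
Each of $\delta_1$, $\delta_2$ and $\sigma-1$ lies between two positive multiples of $t'-t$ that depend only on $p,q$. By Proposition 3.6(a) and (c),
$$\begin{aligned}
u(t,z)=W^{\tau,\tau}F(x,y)&\le W^{\tau-\delta_1,\tau}F(x',y)+c_{\delta_1}(x,x')\\
&\le W^{\tau-\delta_1,\tau+\delta_2}F(x',y')+c_{\delta_1}(x,x')+k_{\delta_2}(y,y')\\
&\le u(t',z')+2M(\sigma-1)+c_{\delta_1}(x,x')+k_{\delta_2}(y,y').
\end{aligned}$$
This proves (4.3).

*Step* 2. Fix $z$ and set
$$\phi(s)=u(1+s,z)-u(1,z)+C_0s\qquad(0\le s\le1).$$
By (4.3), $\phi$ is nonnegative and nondecreasing. Let $b=2^{1-q}/q$, choose $K\ge2$ with $L(K+1)^{1-q}\le b/2$, and let $0<s\le1/K$. Since $u(1+s)\le P_{2s}u(1-s)$, there is a point $\zeta=(x,\eta)$ such that
$$u(1+s,z)+be\le u(1-s,\zeta),\qquad\text{where }e=\ell_s(\zeta,z).\tag{4.4}$$
We bound $u(1-s,\zeta)$ by (4.3) in two ways. Comparison with $u(1,z)$ gives
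$$\phi(s)\le Le+2C_0s.$$
Comparison with $u(1+Ks,z)$ gives, by the choice of $K$,
$$\tfrac b2e\le\phi(Ks)-\phi(s)+2C_0s.$$
Eliminating $e$, we obtain
$$\phi(s)\le\theta\phi(Ks)+2C_0s,\qquad\theta=\frac{2L}{2L+b}<1.$$
By Lemma A.3, $|u(1+s,z)-u(1,z)|\le C_1s^{\gamma_0}$ for $0\le s\le1$, with $\gamma_0=\gamma_0(p,q)\in(0,1)$ and $C_1=C_1(p,q,M)$.

*Step* 3. Suppose $0<\ell_1(z,z')\le1$, and put $s=\ell_1(z,z')^{1/q}$. Then $\ell_s(z,z')\le s^{1-q}\ell_1(z,z')=s$. By Steps 1 and 2,
$$u(1,z)\le u(1+s,z')+(L+C_0)s\le u(1,z')+(L+C_0+C_1)s^{\gamma_0}.$$
The points $z,z'$ may be exchanged. Together with Step 2 this gives (4.2), with $\gamma=\gamma_0/q$, when $t'\le2$ and $\ell_1(z,z')\le1$. In the remaining cases it suffices to take $C\ge2M$. □

4.5 COROLLARY. *Suppose $p\ne q$. Every uniformly bounded sequence of flows has a subsequence that converges to a flow, locally uniformly on $(0,\infty)\times Z$.*

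PROOF. By (4.2) and Ascoli's theorem, a subsequence $u_\nu$ converges locally uniformly to some $u$. For fixed $t$, the functions $u_\nu(t)$ and $u(t)$ have a common modulus of continuity. By (3.4), $(Q_{s/N}P_{s/N})^N$ approximates $S_s$ uniformly on this family. By localization, each such finite product is continuous under bounded, locally uniform convergence. Hence $u_\nu(t+s)=S_su_\nu(t)\to S_su(t)$. □

The hypothesis of the next theorem is not required to hold uniformly in $z$.

4.6 THEOREM. *Suppose $p\ne q$, and let $u,w$ be flows with*
$$\limsup_{t\downarrow0}\,[u(t,z)-w(t,z)]\le0\quad\text{for every }z\in Z.$$
*Then $u\le w$.*

PROOF. For $0<\sigma<1$ put $\tilde u(t)=\sigma u(\sigma^\kappa t)$. By (4.2), the number $\omega(\sigma)=\sup_{t,z}|\tilde u-u|$ tends to $0$ as $\sigma\uparrow1$. By Proposition 3.6(c),
$$\tilde u(2t)=W^{t\lambda,t\mu}\tilde u(t),\qquad\lambda=\sigma^{\kappa-\alpha}>1,\quad\mu=\sigma^{\kappa-\beta}<1.$$
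Since $w(2t)=W^{t,t}w(t)$, Proposition 3.6(d) shows that $D=\tilde u-w$ satisfies the hypothesis of Lemma A.1. Fix $(t,z)$ and $\delta>0$, and take $t_j,z_j,\bar z$ from that lemma. Using (4.2) for $u$ and $w$, we get
$$(u-w)(t,z)\le2\omega(\sigma)+\delta+(u-w)(t_j,\bar z)+2C\,\ell_{t_j}(z_j,\bar z)^\gamma.$$
Let $j\to\infty$, then $\delta\downarrow0$ and $\sigma\uparrow1$. □

**5. A convergence theorem.** We say that a flow $u$ is *issued from* the saddle function $F$ if it lies between the Yosida approximates of $F$:
$$P_tQ_tF\le u(t)\le Q_tP_tF\qquad\text{for all }t>0.\tag{5.1}$$

5.2 PROPOSITION. *Suppose $p\ne q$. Every saddle function $F$ has a flow issued from it. If $F$ is l.s.c./u.s.c., this flow is unique, and it is the only flow that converges pointwise to $F$ as $t\downarrow0$.*

PROOF. Consider the flows $u_\varepsilon(t)=S_t(Q_\varepsilon P_\varepsilon F)$. By (3.2),
$$P_tQ_tF\le u_\varepsilon(t-\varepsilon)\le Q_tP_tF\qquad(t>\varepsilon).$$
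Corollary 4.5 provides a cluster point as $\varepsilon\downarrow0$, and it satisfies (5.1). Now (5.1) implies $Q_tF\le u(t)\le P_tF$. So if $F$ is l.s.c./u.s.c., every flow issued from $F$ converges pointwise to $F$, by Lemma 2.6. By Theorem 4.6, at most one flow does so. □

For an l.s.c./u.s.c. function $F$ we denote this flow by $S_tF$. The notation agrees with the earlier one on $BUC$.

5.3 THEOREM. *Suppose $p\ne q$. Let $\{F_\nu\}$ be a uniformly bounded sequence of saddle functions, and let $u_\nu$ be any flow issued from $F_\nu$.*

(i) *If $u_\nu\to u$ pointwise, then*
$$l_eF_\nu\le\liminf_{t\downarrow0}u(t)\le\limsup_{t\downarrow0}u(t)\le l_hF_\nu.$$
*In particular, if $F$ is l.s.c./u.s.c. and $u_\nu(t)\to S_tF$ for all $t>0$, then $F_\nu$ epi/hypo-converges to $F$.*

(ii) *If $F_\nu$ converges unambiguously to $F$, then $u_\nu(t,z)\to S_tF(z)$, locally uniformly on $(0,\infty)\times Z$.*

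PROOF. (i) Along a regular subsequence, apply Lemma 2.5 with $z_\nu=z=\bar z$. In view of (5.1), it gives $m_-\le u(t,\bar z)\le m_+$ for small $t$. Thus $\liminf_{t\downarrow0}u(t)$ and $\limsup_{t\downarrow0}u(t)$ are epi/hypo-limits of every regular subsequence. By Lemma 2.3 they are epi/hypo-limits of the whole sequence.

(ii) By Corollary 4.5, every subsequence of $\{u_\nu\}$ has a further subsequence that converges locally uniformly to a flow $u$. By (i), the lower and upper limits of $u(t)$ as $t\downarrow0$ are epi/hypo-limits of the corresponding subsequence of $\{F_\nu\}$. Both therefore equal $F$, and Proposition 5.2 gives $u(t)=S_tF$. □

We can now remove the continuity assumption from the iteration.

5.4 COROLLARY. *Suppose $p\neq q$ and $F$ is bounded and l.s.c./u.s.c. For every $t>0$,*
$$\lim_{N\to\infty}(P_{t/N}Q_{t/N})^NF=\lim_{N\to\infty}(Q_{t/N}P_{t/N})^NF=S_tF,$$
*locally uniformly on $Z$.*

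PROOF. For $N\ge3$ put $h=t/N$, $G_N=P_hQ_hP_hF$ and $G_N'=Q_hP_hQ_hF$. These functions belong to $BUC$ and lie between $Q_{2h}F$ and $P_{2h}F$. By Lemma 2.6, both sequences converge unambiguously to $F$. By (3.4),
$$(Q_hP_h)^NF=Q_h(P_hQ_h)^{N-2}G_N\le S_{t-2h}G_N.$$
Symmetrically, $(P_hQ_h)^NF\ge S_{t-2h}G_N'$. Since $(P_hQ_h)^NF\le(Q_hP_h)^NF$, Theorem 5.3(ii) completes the proof. □

Theorem 3.10 of [**2**] gives the convergence of saddle values when saddle points exist and converge. Without saddle points, Example 2.7 shows that neither the minimax nor the maximin is stable. There is, however, a stable number between them. Its construction uses the metrics and the exponents.

5.5 COROLLARY. *Suppose $p\ne q$ and $X,Y$ are compact. For every bounded l.s.c./u.s.c. function $F$, the flow $S_tF$ converges uniformly as $t\to\infty$ to a constant $\operatorname{val}F$, and*
$$\sup_y\inf_xF\le\operatorname{val}F\le\inf_x\sup_yF.$$
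*If a uniformly bounded sequence of such functions converges unambiguously to $F$, then $\operatorname{val}F_\nu\to\operatorname{val}F$.*

PROOF. The intervals $[\min S_tF,\max S_tF]$ decrease with $t$. By (4.2) their lengths are at most $C(\max\ell_t)^\gamma$, which tends to $0$ at a rate that is uniform for $\|F\|\le M$. This proves the first assertion and, with Theorem 5.3(ii), the last. Finally, (5.1) gives
$$\sup_y\inf_xF-\max k_t\le S_tF\le\inf_x\sup_yF+\max c_t,$$
and we let $t\to\infty$. □

5.6 EXAMPLE. The two implications in Theorem 5.3 cannot be reversed. On $[0,1]^2$ let $F_\nu=\cos2\pi(n_\nu x+\nu y)$. First choose $s_\nu\to0$ with $P_{s_\nu}F_\nu\le F_\nu+1/\nu$. This can be done independently of $n_\nu$, because $F_\nu$ is $2\pi\nu$-Lipschitz in $y$. Then choose $n_\nu\ge\nu$ so large that $Q_{s_\nu}F_\nu\le-1+1/\nu$. It follows that
$$-1\le S_tF_\nu\le-1+2/\nu\qquad(t\ge s_\nu).$$
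On the other hand, $l_eF_\nu=-1$ and $l_hF_\nu=1$. So the flows converge to the flow of $-1$ although the convergence is not unambiguous. The constant $0$ is also an epi/hypo-limit, and the flows do not converge to its flow.

**6. The Euclidean case. A Hamilton–Jacobi equation.** Let $X$ and $Y$ be Euclidean spaces, and let $p',q'$ be the exponents conjugate to $p,q$. Consider
$$u_t+H(Du)=0,\qquad H(Du)=\frac1{p'}|D_xu|^{p'}-\frac1{q'}|D_yu|^{q'}.\tag{6.1}$$
Solutions are understood in the viscosity sense. We use the following standard comparison principle, valid for any continuous $H$ depending only on the gradient (see [**4**, §5]). *Let $w_1$ be bounded and upper semicontinuous, and $w_2$ bounded and lower semicontinuous, on $[t_0,t_1)\times Z$. Suppose that for $t>t_0$ they are a subsolution and a supersolution respectively, and that one of them is Lipschitz. If $w_1\le w_2$ at $t=t_0$, then $w_1\le w_2$ throughout.*

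The next lemma is a known product formula (cf. [**13**]). We include the verification.

6.2 LEMMA. *For any $p,q>1$ and $F\in BUC$, the function $u(t)=S_tF$, with $u(0)=F$, is a continuous solution of* (6.1). *It is Lipschitz if $F$ is.*

PROOF. The continuity statements follow from nonexpansiveness, translation invariance and $Q_hF\le S_hF\le P_hF$. Let a smooth $\varphi$ touch $u$ from above at $(t,z)$. Since $u$ is bounded, we may assume that $\varphi\ge u$ everywhere and that $\varphi$ is constant outside a compact set. Then
$$\varphi(t,z)\le Q_hP_h[\varphi(t-h,\cdot)](z)=\varphi(t,z)-h[\varphi_t+H(D\varphi)](t,z)+o(h).$$
The expansion follows from Taylor's formula, because the extrema are attained within distance $O(h)$ of $z$. Thus $u$ is a subsolution. The supersolution inequality follows in the same way from $S_h\ge P_hQ_h$. □

6.3 THEOREM. *Suppose $p\ne q$. The bounded continuous solutions of* (6.1) *on $(0,\infty)\times Z$ are exactly the flows. In particular they satisfy* (4.2) *and Theorem* 4.6. *For every bounded l.s.c./u.s.c. function $F$, exactly one of them converges pointwise to $F$ as $t\downarrow0$. It depends continuously on $F$ in the sense of Theorem* 5.3(ii).

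PROOF. Flows are solutions by Lemma 6.2. Conversely, let $u$ be a bounded continuous solution, fix $s>0$, and put
$$G_j^-(z)=\inf_\zeta[u(s,\zeta)+j|z-\zeta|],\qquad G_j^+(z)=\sup_\zeta[u(s,\zeta)-j|z-\zeta|].$$
These functions are Lipschitz and uniformly bounded. They converge to $u(s)$ locally uniformly, and hence unambiguously. By comparison,
$$S_tG_j^-\le u(s+t)\le S_tG_j^+.$$
By Theorem 5.3(ii), both bounds converge to the flow issued from $u(s)$. So $u(s+\cdot)$ is a flow for every $s>0$, and therefore $u$ is a flow. The rest follows from §§4 and 5. □

**7. Equal exponents.** Let $p=q$. On $\mathbb R\times\mathbb R$, every continuous function of $y-x$ is a stationary solution of (6.1), so Theorem 4.1 fails. We show that Theorem 5.3(ii) fails as well, even for Lipschitz functions that converge locally uniformly.

7.1 EXAMPLE. Let $X=Y=\mathbb R$. Write $g=y-x$, $K(y)=2^{1+p(y+1)}$ and $r_j=1/K(j)$. Put
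$$F_\nu=\min\{1,\,K(\min\{y,\nu\})\,g^+\},\qquad G_\nu(x,y)=F_\nu(x-r_\nu,y).$$
These functions are Lipschitz, and both sequences converge locally uniformly to $\min\{1,K(y)g^+\}$. We claim that
$$S_1F_\nu(0,0)=0,\qquad S_1G_\nu(0,0)\ge1/2.$$
The equality follows by comparison with the stationary solutions $0$ and $\min\{1,K(\nu)g^+\}$.

For the inequality, let $u(t)=S_tF_\nu\ge0$ and $\Pi(j,r)=\{y\ge j,\ g\ge r\}$. For $m\ge0$, the function equal to $m$ on $\Pi(j,r)$ and to $0$ elsewhere is a subsolution. Indeed, a test function touching it from above has
$$(\varphi_t,\varphi_x,\varphi_y)=(0,-\theta_1,\theta_1+\theta_2)\quad\text{with }\theta_1,\theta_2\ge0.$$
So a lower bound for $u$ on such a wedge persists at all later times. In particular, $u(t)\ge1$ on $\Pi(j,r_j)$ for $0\le j\le\nu$ and all $t\ge0$.

Suppose that $0\le j<\nu$, $1/2\le m\le1$, and $u(t_0)\ge m$ on $\Pi(j+1,r_\nu)$. Put $v=2^{j+1}$ and $b=v^{p-1}$, so that $br_j=2^{-j-2}$. For $t_0\le t<t_0+1/v$ define
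$$w=\begin{cases}m&\text{on }\Pi(j,r_j),\\ m-b(r_j-g)&\text{on }\Sigma=\{y+v(t-t_0)\ge j+1,\ r_\nu\le g\le r_j\},\\0&\text{elsewhere.}\end{cases}$$
Then $w$ is upper semicontinuous and $w(t_0)\le u(t_0)$. The subsolution inequality has just been checked on $\Pi(j,r_j)$, and it is trivial where $w=0$. At the remaining points of $\Sigma$ we have $g<r_j$. If $\varphi$ touches $w$ from above at such a point, then $\varphi-bg$ has a local minimum relative to $\Sigma$. Hence
$$(\varphi_t,\varphi_x,\varphi_y)=(\theta_2v,\ -b-\theta_1,\ b+\theta_1+\theta_2),\qquad\theta_1,\theta_2\ge0.$$
By convexity, $-H(D\varphi)\ge b^{p'-1}\theta_2=v\theta_2=\varphi_t$. So $w$ is a subsolution, and $w\le u$. Since $u$ is continuous,
$$u(t_0+2^{-j-1})\ge m-2^{-j-2}\quad\text{on }\Pi(j,r_\nu).$$

Apply this for $j=\nu-1,\dots,0$, starting from $t_0=0$ and $m=1$. The total time is less than $1$, and the total loss is less than $1/2$. Thus $u(1)\ge1/2$ on $\Pi(0,r_\nu)$, and $S_1G_\nu(0,0)=u(1,-r_\nu,0)\ge1/2$.

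Stability can nevertheless be recovered for most parameters. Here it is essential that $\lambda$ and $\mu$ vary independently. We return to general proper geodesic spaces.

7.2 THEOREM. *Suppose $p=q$ and $F$ is bounded and l.s.c./u.s.c. There are a function $\Phi(\lambda,\mu,z)$ and Borel sets $E_r\subset Z$, $r>0$, with the following properties.*

(i) *For every uniformly bounded sequence $F_\nu\in BUC$ converging unambiguously to $F$,*
$$W^{\lambda,\mu}F_\nu(z)\to\Phi(\lambda,\mu,z)\quad\text{whenever }z\notin E_{\lambda/\mu}.$$

(ii) *For every $\sigma$-finite Borel measure $\pi$ on $Z$, we have $\pi(E_r)=0$ for all but countably many $r$.*

PROOF. *Step* 1. Let $\{F_\nu\}$ and $\{G_\nu\}$ be two sequences as in (i). We claim that for $\lambda>\lambda'$ and $\mu<\mu'$,
$$\limsup_\nu W^{\lambda,\mu}F_\nu(z)\le\liminf_\nu W^{\lambda',\mu'}G_\nu(z).\tag{7.3}$$
Fix $z$. Extracting subsequences separately, we may assume that both sides are limits and that both sequences are regular. Put
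$$D_\nu(t)=W^{t\lambda,t\mu}F_\nu-W^{t\lambda',t\mu'}G_\nu,\qquad D(t,\zeta)=\sup_{\zeta_\nu\to\zeta}\limsup_\nu D_\nu(t,\zeta_\nu).$$
By Proposition 3.6(b) and (d), the $D_\nu$ satisfy (A.2) with a common $\varepsilon$. They are uniformly bounded, so along a convergent sequence of base points, almost maximizing points in (A.2) stay in a compact set. Passing to a convergent subsequence of these points shows that $D$ satisfies (A.2) too.

Apply Lemma A.1 at $(1,z)$. Then apply Lemma 2.5 at $\bar z$ to both sequences, with $m_\pm=F(\bar z)\pm\delta$. Since $W$ lies between the lower and upper approximates, for large $j$ we have
$$D(1,z)\le D(t_j,z_j)+\delta\le3\delta+c_{t_j\lambda}(x_j,\bar x)+k_{t_j\mu'}(y_j,\bar y).$$
The last two terms tend to $0$, and $\delta$ is arbitrary. This proves (7.3).

*Step* 2. Since $p=q$, Proposition 3.6(c) gives
$$\|W^{s\lambda,s\mu}G-W^{\lambda,\mu}G\|\le2|s^{1-p}-1|\,\|G\|.\tag{7.4}$$
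Apply (7.3) with $(s\lambda',s\mu)$ in place of $(\lambda',\mu')$, and let $s\downarrow1$. This shows that (7.3) also holds when $\mu'=\mu$.

Now fix $G_\nu=Q_{1/\nu}P_{1/\nu}F$, which is admissible by Lemma 2.6, and define
$$\Phi(\lambda,\mu,z)=\limsup_\nu W^{\lambda,\mu}G_\nu(z).$$
This function is Borel in $z$, nonincreasing in $\lambda$, and bounded by $\|F\|$. Using (7.3) in both directions, we find for every sequence as in (i) that
$$\Phi(\lambda+,\mu,z)\le\liminf_\nu W^{\lambda,\mu}F_\nu(z)\le\limsup_\nu W^{\lambda,\mu}F_\nu(z)\le\Phi(\lambda-,\mu,z).$$

*Step* 3. Let $J(r,\mu,z)\ge0$ be the size of the jump of $\Phi(\cdot,\mu,z)$ at $r\mu$, and set
$$E_r=\{z\mid J(r,\mu,z)>0\text{ for some }\mu>0\}.$$
Then (i) holds. By (7.4), $J$ is continuous in $\mu$. So rational $\mu$ suffice in the definition, and $E_r$ is Borel. For (ii) we may replace $\pi$ by an equivalent finite measure. For each rational $\mu$,
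$$\sum_{r>0}\int_ZJ(r,\mu,z)\,d\pi(z)\le2\|F\|\,\pi(Z).$$
Hence only countably many terms are nonzero, and (ii) follows. □

We do not know whether exceptional ratios actually occur when $\pi$ is Lebesgue measure, or whether stability can fail for $p=q$ on compact spaces.

**Appendix.** The first lemma produces a path that approaches its endpoint faster than the natural scale of the approximates.

A.1 LEMMA. *Let $D$ be bounded on $(0,\infty)\times Z$. Suppose that for some $\varepsilon>0$ and all $(t,z)$,*
$$D(2t,z)\le\sup_\zeta\,[D(t,\zeta)-\varepsilon\ell_t(z,\zeta)].\tag{A.2}$$
*Given $(t,z)$ and $\delta>0$, put $t_j=2^{-j}t$. There are points $z_j\to\bar z$ such that*
$$D(t,z)\le D(t_j,z_j)+\delta\ \text{ for all }j,\qquad\ell_{t_j}(z_j,\bar z)\to0.$$

PROOF. Starting from $z_0=z$, choose $z_{j+1}$ so that
$$D(t_j,z_j)+\varepsilon e_j\le D(t_{j+1},z_{j+1})+2^{-j-1}\delta,\qquad e_j=\ell_{t_{j+1}}(z_j,z_{j+1}).$$
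Summation gives the first assertion. Since $D$ is bounded, it also gives $\sum e_j<\infty$. Now
$$\sum_{i\ge j}d(x_i,x_{i+1})\le\sum_{i\ge j}e_i^{1/p}t_{i+1}^{1-1/p}\le C_p\,t_j^{1-1/p}\sup_{i\ge j}e_i^{1/p}.$$
Thus $x_j$ converges to some $\bar x$, and $d(x_j,\bar x)^p/t_j^{p-1}\to0$. The same argument applies to $y_j$. □

The second lemma is the usual iteration in hole-filling arguments.

A.3 LEMMA. *Let $\phi:[0,1]\to[0,\infty)$ be nondecreasing, with $\phi(s)\le\theta\phi(Ks)+Bs$ for $0<s\le1/K$, where $0<\theta<1<K$ and $B\ge0$. Choose $\gamma\in(0,1)$ with $\theta K^\gamma<1$. Then*
$$\phi(s)\le CK^\gamma s^\gamma,\qquad C=\max\{\phi(1),\,B/(1-\theta K^\gamma)\}.$$

PROOF. Since $\theta K^\gamma C+B\le C$, induction gives $\phi(K^{-j})\le CK^{-j\gamma}$ for all $j\ge0$. Monotonicity covers the intermediate values of $s$. □
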